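# A Short Proof of the Rate–Distortion Formulas for Single-source and Distributed Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two correlated sparse sources measured by the same Gaussian matrix, one of which serves as side information at the decoder. Coluccia, Roumy and Magli computed the rate–distortion functions of the oracle receiver for this system, and the rate saved by the side information. Their proof uses the multidimensional central limit theorem and the mean of a generalized inverse Wishart matrix. We obtain all their formulas from the law of large numbers and an induction that removes one column of the sensing matrix. The induction step also handles the actual error of a uniform scalar quantizer, which the original proof treats as independent noise. The original statement further asserts that no algorithm beats the oracle. We show that this is false in general, and we prove it in two settings.

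## I. Introduction

Nearby sensors record correlated data, but can seldom afford to communicate with one another. Compressed sensing (CS) [3], [4] lets each of them describe a sparse signal by a few random projections. Since the projections must be quantized, one wants to know the distortion obtained at a given rate, and how much rate the decoder can save by using the data of a second sensor.

The rate–distortion (RD) behavior of quantized CS was studied in [5], and joint sparsity models were introduced in [6]. Coluccia, Roumy and Magli [1] combined the two questions. Their main result, [1, Theorem 9], gives the RD functions of the oracle receiver, which solves a least-squares problem on the true support, and two rate gains due to side information (SI). The proof applies the central limit theorem to seven pieces of the supports, and then the Gaussian RD results of [14], [15] to the limit. The oracle error is evaluated by a theorem of Cook and Forzani [7] on singular Wishart matrices, which rests in turn on inverse Wishart moments.

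In this paper, we give a proof that uses none of these results. First, given the sources, the measurements are exactly Gaussian, so only a $2\times2$ Gram matrix has to converge. Second, one rotation removes one equation and one unknown from the least-squares problem, and induction gives the oracle error. Appendix A, Step 1 of Appendix C and a substitution replace the derivations of [1]. The rest of the appendices deals with points that [1] cites or assumes.

Two points in the statement of [1] need care.

- Its proof takes the quantization error to be independent of the sensing matrix, as the companion paper [2] says explicitly. We keep this model for the information RD curves, whose formulas can fail without it. For the scalar quantizer we remove it.
- It asserts, without proof, that the oracle bounds the distortion of every reconstruction algorithm from below. This is false, even at high rate. We prove the bound for exact linear receivers under white noise, and at high rate for all receivers when the noise and the coefficients are Gaussian.

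Several ingredients are known. The constant in Lemma 2 ii) is classical in regression [8]. It is usually derived from the inverse Gram matrix, through the distance from a column to the span of the others. Our induction instead uses the first step of the triangular reduction behind Bartlett's decomposition [9], a step that remains valid for dependent errors. Isolating the direction of the signal is standard for nonlinear Gaussian measurements [10], and the limiting least-squares error for such measurements was found in [11]. The correlation between scalar quantization error and a Gaussian matrix was computed in [12], and an additive noise approximation for spherical codes was justified in [13]. The entropy estimates are the usual ones [16].

Section II fixes the notation. Sections III and IV treat the single-source and the distributed problem. Section V gives examples and counterexamples, and Section VI concludes. Complete proofs are in the appendices.

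## II. Background

### A. Notation and definitions

Vectors and matrices are in boldface, $\|\cdot\|$ is the Euclidean norm, and $\log$ has base 2. The least-squares solution of $\mathbf A\mathbf w=\mathbf e$ is $\mathbf A^\dagger\mathbf e$.

A vector or matrix is *standard* if its entries are i.i.d. $\mathcal N(0,1)$. Its law is then invariant under orthogonal maps. A standard $\mathbf a\in\mathbb R^M$ has a uniform direction, independent of its length. For $M\ge3$, integration by parts in polar coordinates gives
$$\mathbb E\|\mathbf a\|^{-2}=\frac1{M-2}.\tag{1}$$

### B. Source coding with side information at the decoder

Let $\mathbf y\in\mathbb R^M$ be a source and $\mathbf s$ the SI, taken to be constant if there is none. The *information RD function* is the infimum of $\frac1M\mathbb E\|\mathbf y-\hat{\mathbf y}(\mathbf w,\mathbf s)\|^2$ over decoders $\hat{\mathbf y}$ and channels $\mathbf y\to\mathbf w$ with $I(\mathbf y;\mathbf w\mid\mathbf s)\le MR$ [14].

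We use the maximum entropy property of the Gaussian law [16]. If a function of $\mathbf s$ estimates $\mathbf y$ with mean squared error $D$ per entry, then
$$h(\mathbf y\mid\mathbf s)\le\tfrac M2\log(2\pi eD).\tag{2}$$

The *entropy-constrained scalar quantizer* $q$ rounds each entry to the nearest multiple of $\Delta$. Its rate is $\frac1MH(q(\mathbf y)\mid\mathbf s)$. For $Z\sim\mathcal N(0,1)$ and $\varepsilon=q(\sigma Z)-\sigma Z$, put $d_\Delta(\sigma)=\mathbb E\varepsilon^2$ and $\eta_\Delta(\sigma)=\mathbb E[Z\varepsilon]$. Both are bounded and continuous in $\sigma>0$. As $\Delta\to0$,
$$d_\Delta(\sigma)=(1+o(1))\frac{\Delta^2}{12},\qquad \eta_\Delta(\sigma)=o(\Delta).\tag{3}$$
This is the Riemann–Lebesgue lemma in the form $\int\varphi(x)\psi(x/\Delta)\,dx\to\int\varphi\int_0^1\psi$, for integrable $\varphi$ and bounded 1-periodic $\psi$, applied to the sawtooth function and its square.

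In *high-rate* statements, $N\to\infty$ first and then $\Delta\to0$. There, $o(1)$ denotes a term $\epsilon_{N,\Delta}$ with $\lim_{\Delta\to0}\limsup_{N\to\infty}|\epsilon_{N,\Delta}|=0$.

### C. Compressed sensing

A signal $\mathbf x=\boldsymbol\Psi\boldsymbol\theta\in\mathbb R^N$, with $\boldsymbol\Psi$ orthogonal, is measured as $\mathbf y=\boldsymbol\Phi\mathbf x/\sqrt M$, where $M<N$. The entries of $\boldsymbol\Phi$ are i.i.d. $\mathcal N(0,\sigma_\Phi^2)$ and independent of the signal. Hence
$$\mathbf y=\frac{\sigma_\Phi}{\sqrt M}\,\mathbf U\boldsymbol\theta,\qquad\text{where }\mathbf U=\boldsymbol\Phi\boldsymbol\Psi/\sigma_\Phi\text{ is standard.}\tag{4}$$
The receiver obtains $\mathbf y_q=\mathbf y+\mathbf e$. We regard $\boldsymbol\Psi$ and all supports as fixed. The proofs are the same if they are drawn independently of everything else.

## III. Rate–Distortion Functions of Single-source Compressed Sensing

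### A. System model

We let the receiver know part of the signal, so that one result covers both independent and joint reconstruction.

**Definition 1** *(Oracle receiver).* The oracle knows a vector $\boldsymbol\theta^0$ and a set $S$ of $k$ indices outside which $\boldsymbol\theta-\boldsymbol\theta^0$ vanishes. It subtracts the measurements of $\boldsymbol\theta^0$ from $\mathbf y_q$, and estimates $\mathbf u=(\boldsymbol\theta-\boldsymbol\theta^0)_S$ by least squares.

Let $\mathbf A$ consist of the columns of $\mathbf U$ indexed by $S$. After scaling, the oracle observes $\mathbf A\mathbf u+\sqrt M\mathbf e/\sigma_\Phi$, so its distortion is
$$\frac1N\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2=\frac{M}{N\sigma_\Phi^2}\,\mathbb E\|\mathbf A^\dagger\mathbf e\|^2.\tag{5}$$

### B. Rate–distortion functions of the reconstruction

**Lemma 2** *(Removing one column).* Let $\mathbf A=[\mathbf a\ \ \mathbf B]$ be a standard $M\times k$ matrix with first column $\mathbf a$, where $1\le k\le M-2$. Let $\mathbf e\in\mathbb R^M$ be a random vector.

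**i)** If $\mathbf B$ is independent of $(\mathbf a,\mathbf e)$, then, with $t=\mathbf a^{\mathsf T}\mathbf e/\|\mathbf a\|$,
$$\mathbb E\big[\|\mathbf A^\dagger\mathbf e\|^2\,\big|\,\mathbf a,\mathbf e\big]=\frac{t^2}{\|\mathbf a\|^2}+\Big(1+\frac1{\|\mathbf a\|^2}\Big)\frac{k-1}{M-k-1}\cdot\frac{\|\mathbf e\|^2-t^2}{M-1}.\tag{6}$$

**ii)** If $\mathbf A$ is independent of $\mathbf e$, then
$$\mathbb E\|\mathbf A^\dagger\mathbf e\|^2=\frac{k}{M-k-1}\cdot\frac{\mathbb E\|\mathbf e\|^2}{M}.\tag{7}$$

**Sketch of proof.** Rotate $\mathbf a$ onto the first axis. Then (7) for $k-1$ columns gives (6), and averaging (6) gives (7) for $k$ columns. Appendix A has the details. $\square$

**Theorem 3** *(CS: Distortion of the oracle).* Let $N,M\to\infty$ with $M/N\to\delta$ and $k/M\to\kappa<1$. Put
$$c=\frac{\delta\kappa}{(1-\kappa)\sigma_\Phi^2}.$$

**i)** If $\mathbf e$ is independent of $\boldsymbol\Phi$ and $\mathbb E\|\mathbf e\|^2/M\to D$, the distortion of the oracle tends to $cD$.

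**ii)** If $\mathbf y_q=q(\mathbf y)$ and $\sigma_N^2:=\sigma_\Phi^2\|\boldsymbol\theta\|^2/M\to\sigma_y^2>0$ in probability, the distortion at high rate is $(c+o(1))\Delta^2/12$.

**Sketch of proof.** Part i) is (7). For ii), rotate the unknowns so that $\mathbf y$ involves only one column of $\mathbf A$, and use (6). Appendix B has the details. $\square$

## IV. Rate–Distortion Functions of Distributed Compressed Sensing

### A. Distributed system model

The model is that of [1, Definitions 6 and 7].

**Definition 4** *(Correlated sparse sources and large system regime).* For $j=1,2$, let $\mathbf x_j=\boldsymbol\Psi\boldsymbol\theta_j$ with $\boldsymbol\theta_j=\boldsymbol\theta_{\mathsf C}+\boldsymbol\theta_{\mathsf I,j}$. The three components are independent. Their supports have sizes $K_{\mathsf C},K_{\mathsf I,1},K_{\mathsf I,2}$ and may overlap. On its support, each component has i.i.d. centered entries with a fixed law of finite positive variance, denoted $\sigma_{\mathsf C}^2$ or $\sigma_{\mathsf I,j}^2$.

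Let $\Omega_j$ be the union of the supports of $\boldsymbol\theta_{\mathsf C}$ and $\boldsymbol\theta_{\mathsf I,j}$, and let $K_j=|\Omega_j|$. In the *large system regime*, all dimensions tend to infinity and
$$\frac{K_j}N\to\gamma_j,\qquad\frac M{K_j}\to\mu_j>1,\qquad\frac{K_{\mathsf C}}{K_j}\to\omega_{\mathsf C,j},\qquad\frac{K_{\mathsf I,j}}{K_j}\to\omega_{\mathsf I,j}.$$

Both sources are measured with the same $\boldsymbol\Phi$, and $\mathbf y_1$ is quantized to $\mathbf y_q=\mathbf y_1+\mathbf e$. Define
$$v_j=\omega_{\mathsf C,j}\sigma_{\mathsf C}^2+\omega_{\mathsf I,j}\sigma_{\mathsf I,j}^2,\qquad\sigma_{y_j}^2=\frac{\sigma_\Phi^2v_j}{\mu_j},\qquad\rho=\sigma_{\mathsf C}^2\sqrt{\frac{\omega_{\mathsf C,1}\omega_{\mathsf C,2}}{v_1v_2}},$$
$$R^*=\frac12\log\frac1{1-\rho^2},\qquad R^{\mathsf{JR}}=\frac12\log\frac{\mu_1-\omega_{\mathsf I,1}}{\omega_{\mathsf I,1}(\mu_1-1)}.$$
We take $\rho<1$, so that $R^*$ is defined. If $\omega_{\mathsf I,1}=0$, we read $R^{\mathsf{JR}}=\infty$.

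### B. Rate–distortion functions of the measurement vector

**Theorem 5** *(Distributed CS: Measurement RD functions).* Consider the large system regime. Put $\tau=\sigma_{y_1}^2$ if there is no SI, and $\tau=\sigma_{y_1}^22^{-2R^*}$ if the SI is $\mathbf y_2$.

**i)** The rows of $[\mathbf y_1\ \mathbf y_2]$ converge in distribution to i.i.d. centered Gaussian pairs with variances $\sigma_{y_j}^2$ and correlation $\rho$.

**ii)** The information RD function of $\mathbf y_1$ tends to $\tau2^{-2R}$. We denote this limit by $D_{y_1}(R)$ without SI and by $D_{y_1|y_2}(R)$ with SI.

**iii)** At high rate, the scalar quantizer has rate $R=\frac12\log(2\pi e\tau/\Delta^2)+o(1)$. Equivalently,
$$\frac{\Delta^2}{12}=\Big(\frac{\pi e}6+o(1)\Big)\tau2^{-2R}.\tag{8}$$

**Sketch of proof.** Given the sources, the rows are i.i.d. Gaussian, and their covariance obeys the law of large numbers. The rates follow from (2). Appendix C has the details. $\square$

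### C. Rate–distortion functions of the reconstruction

In *independent reconstruction* (IR), the receiver uses $\mathbf y_q$ and $\boldsymbol\Phi$, and the SI serves only to lower the rate. In *joint reconstruction* (JR), it may also use $\mathbf x_2$. The oracles are those of [1]:

- For IR, $\boldsymbol\theta^0=\mathbf 0$ and $S=\Omega_1$.
- For JR, $\boldsymbol\theta^0=\boldsymbol\theta_{\mathsf C}$ and $S$ is the support of $\boldsymbol\theta_{\mathsf I,1}$.

In the *additive model at rate $R$*, the error $\mathbf e$ is independent of $\boldsymbol\Phi$, and $\mathbb E\|\mathbf e\|^2/M$ tends to $D_{y_1}(R)$ without SI or to $D_{y_1|y_2}(R)$ with SI. The law of $\mathbf e$ is otherwise arbitrary.

**Theorem 6** *(Distributed CS: Reconstruction RD functions).* The following hold in the large system regime.

**i)** In the additive model, at every rate, the distortions of the oracles are
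$$D^{\mathsf{IR}}_{x_1}(R)=\frac{\gamma_1\mu_1}{\mu_1-1}\frac{D_{y_1}(R)}{\sigma_\Phi^2}=\frac{\gamma_1v_1}{\mu_1-1}\,2^{-2R},\tag{9}$$
$$D^{\mathsf{IR}}_{x_1|y_2}(R)=\frac{\gamma_1\mu_1}{\mu_1-1}\frac{D_{y_1|y_2}(R)}{\sigma_\Phi^2}=\frac{\gamma_1v_1}{\mu_1-1}\,2^{-2(R+R^*)},\tag{10}$$
$$D^{\mathsf{JR}}_{x_1|x_2}(R)=\frac{\omega_{\mathsf I,1}\gamma_1\mu_1}{\mu_1-\omega_{\mathsf I,1}}\frac{D_{y_1|y_2}(R)}{\sigma_\Phi^2}=\frac{\omega_{\mathsf I,1}\gamma_1v_1}{\mu_1-\omega_{\mathsf I,1}}\,2^{-2(R+R^*)}.\tag{11}$$

**ii)** For the scalar quantizer at high rate, the three distortions are the right-hand sides of (9)–(11) multiplied by $\pi e/6$, up to $o(2^{-2R})$. No noise model is needed.

**iii)** The rate gains are given by
$$D^{\mathsf{IR}}_{x_1|y_2}(R)=D^{\mathsf{IR}}_{x_1}(R+R^*),\qquad D^{\mathsf{JR}}_{x_1|x_2}(R)=D^{\mathsf{IR}}_{x_1}(R+R^*+R^{\mathsf{JR}}).\tag{12}$$
The gain $R^*$ holds for every IR algorithm, exactly in the additive model and up to $o(1)$ for the scalar quantizer.

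**iv)** In the additive model, (9)–(11) are lower bounds in the following cases, even for receivers that know $S$ and $\boldsymbol\theta^0$.

- **a)** If $\mathbf e$ is centered and white, they hold at every rate for every linear estimator of $\mathbf u$ that is exact in the absence of noise.
- **b)** If the coefficients are Gaussian, and $\mathbf e$ is white Gaussian and independent of everything else, they hold for every receiver up to a factor $1-O(2^{-2R})$.

**Sketch of proof.** Apply Theorem 3 with $\kappa=1/\mu_1$ and with $\kappa=\omega_{\mathsf I,1}/\mu_1$, and substitute Theorem 5. Appendix D has the details and the lower bounds. $\square$

Equation (9) and its scalar counterpart contain the single-source formulas of [1, Theorem 5].

## V. Numerical Example and Counterexamples

First, take the parameters of the first experiment in [1]: $M=128$, $K_{\mathsf C}=K_{\mathsf I,j}=8$, $\sigma_{\mathsf C}^2=1$ and $\sigma_{\mathsf I,j}^2=10^{-2}$. With disjoint supports, $\mu_1=8$, $\omega_{\mathsf I,1}=1/2$ and $\rho=1/1.01$. Hence $R^*\approx2.83$ and $R^{\mathsf{JR}}\approx0.55$, which are the values reported there.

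Next, we show that Theorem 6 i) does not extend to all quantizers. Let $\gamma_1>0$. The quantizer $\mathbf y_q=\mathbf 0$ is optimal at $R=0$. The oracle then returns $\mathbf 0$, with distortion $\gamma_1v_1$. This agrees with (9) only if $\mu_1=2$.

Finally, we show that the oracle is not a universal lower bound. The receiver that always returns $\mathbf 0$ beats (9) whenever $\mu_1<1+2^{-2R}$. For a counterexample at high rate, let the coefficients be random signs, so that $\boldsymbol\theta_1\in\{-2,\dots,2\}^N$. Let $\mathbf e$ be uniform on $[-\Delta/2,\Delta/2]^M$ and independent of everything else, as under subtractive dithering [17]. The receiver, which does not know the support, returns any vector of $\{-2,\dots,2\}^N$ whose measurements are within $\Delta/2$ of $\mathbf y_q$ in every entry. The true vector passes this test.

Put $p(x)=\mathbb E(1-x|Z|)_+$. The function $(1/p(x)-1)/x$ is continuous and positive, with positive limits at $0$ and $\infty$. Thus $p(x)\le1/(1+c_0x)$ for some $c_0>0$. Consider a candidate that is wrong in $\ell$ places, and put $\lambda=\sqrt{\ell/N}\le1$. By Bernoulli's inequality, it passes with probability at most
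$$p(\sigma_\Phi\lambda/\Delta)^M\le(1+c_0\sigma_\Phi/\Delta)^{-\lambda M}.$$
There are at most $(4eN/\ell)^\ell\le e^{3\lambda N}$ such candidates. Since $M/N\to\gamma_1\mu_1>0$, for every small fixed $\Delta$ the error probability is eventually at most $\sum_{\ell=1}^Ne^{-\sqrt{\ell N}}$, which tends to $0$. The distortion of this receiver therefore tends to $0$, while that of the oracle has a positive limit.

## VI. Conclusions

The RD formulas and rate gains of [1] follow from the conditional Gaussian law of the measurements and from identity (6). The only inverse moment needed is (1). Identity (6) also shows why the additive model gives the right answer for scalar quantization: the dependence between error and matrix enters through the single number $t$, which is negligible at high rate. The optimality of the oracle requires further hypotheses, such as those of Theorem 6 iv).

## Appendix A: Proof of Lemma 2

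We use induction on $k$, for all $M\ge k+2$ at once. For $k=0$, both sides of (7) are zero.

Let $k\ge1$. Condition on $(\mathbf a,\mathbf e)$, and choose orthonormal coordinates in $\mathbb R^M$ whose first axis points along $\mathbf a$. This leaves the least-squares solution unchanged, and gives
$$\mathbf A=\begin{pmatrix}\|\mathbf a\|&\mathbf b^{\mathsf T}\\ \mathbf 0&\mathbf C\end{pmatrix},\qquad\mathbf e=\begin{pmatrix}t\\ \mathbf f\end{pmatrix}.$$
Here $\mathbf b$ and $\mathbf C$ are independent and standard, and $\|\mathbf f\|^2=\|\mathbf e\|^2-t^2$.

The first unknown occurs only in the first equation, so that equation is met exactly. The other unknowns are therefore $\mathbf w=\mathbf C^\dagger\mathbf f$, and the first is $(t-\mathbf b^{\mathsf T}\mathbf w)/\|\mathbf a\|$. Averaged over $\mathbf b$, the squared norm of the solution is
$$\frac{t^2+\|\mathbf w\|^2}{\|\mathbf a\|^2}+\|\mathbf w\|^2.$$
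The induction hypothesis (7), applied to the $(M-1)\times(k-1)$ matrix $\mathbf C$, now gives (6).

Suppose that $\mathbf A$ is independent of $\mathbf e$. Given $\mathbf e$ and $\|\mathbf a\|$, the direction of $\mathbf a$ is uniform. Hence $t^2$ and $(\|\mathbf e\|^2-t^2)/(M-1)$ both have conditional mean $\|\mathbf e\|^2/M$. By (1), the mean of (6) is $\mathbb E\|\mathbf e\|^2/M$ times
$$\frac1{M-2}+\frac{M-1}{M-2}\cdot\frac{k-1}{M-k-1}=\frac k{M-k-1}.\qquad\square$$

## Appendix B: Proof of Theorem 3

Part i) follows by inserting (7) into (5).

For ii), condition on $\boldsymbol\theta$ and choose orthonormal coordinates in $\mathbb R^k$ whose first axis contains $\boldsymbol\theta_S$. This changes neither the law of $\mathbf A$ nor $\|\mathbf A^\dagger\mathbf e\|$. By (4), $\mathbf y$ now depends only on $\mathbf a$ and on the columns of $\mathbf U$ outside $S$. Thus $\mathbf B$ is independent of $(\mathbf a,\mathbf e)$, and (6) applies.

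We have $t^2\le\|\mathbf e\|^2\le M\Delta^2/4$. The positive variables $\|\mathbf a\|^2/M$ and $M/\|\mathbf a\|^2$ tend to 1 in probability and their means tend to 1, so both converge in $L^1$. Up to terms that vanish as $N\to\infty$, it follows that
$$\mathbb E\|\mathbf A^\dagger\mathbf e\|^2=\frac{\mathbb Et^2}M+\frac\kappa{1-\kappa}\cdot\frac{\mathbb E\|\mathbf e\|^2-\mathbb Et^2}M,\qquad\frac{\mathbb Et^2}M=\mathbb E\Big(\frac{\mathbf a^{\mathsf T}\mathbf e}M\Big)^2.$$

Given $\boldsymbol\theta$, the pairs $(a_m,y_m)$ are i.i.d. and jointly Gaussian, with variances $1$ and $\sigma_N^2$. Hence $e_m^2$ has conditional mean $d_\Delta(\sigma_N)$. Regressing $a_m$ on $y_m$ shows that the conditional mean of $a_me_m$ is at most $|\eta_\Delta(\sigma_N)|$ in absolute value. Its conditional variance is at most $\Delta^2/4$. By bounded convergence,
$$\frac{\mathbb E\|\mathbf e\|^2}M\to d_\Delta(\sigma_y),\qquad\limsup_{N\to\infty}\frac{\mathbb Et^2}M\le\eta_\Delta(\sigma_y)^2.$$
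Now (3) and (5) give ii). $\square$

## Appendix C: Proof of Theorem 5

*Step 1: the law of the measurements.* Let $\boldsymbol\Theta=(\boldsymbol\theta_1,\boldsymbol\theta_2)$. By (4), given $\boldsymbol\Theta$, the rows of $[\mathbf y_1\ \mathbf y_2]$ are i.i.d. $\mathcal N(\mathbf 0,\boldsymbol\Sigma_N)$, where
$$(\boldsymbol\Sigma_N)_{ij}=\sigma_\Phi^2\,\boldsymbol\theta_i^{\mathsf T}\boldsymbol\theta_j/M.$$
Expand this in the three components. The inner product of two different components has mean $0$ and variance $O(M)$, however their supports overlap. The squared norm of each component obeys the law of large numbers. So $\boldsymbol\Sigma_N\to\boldsymbol\Sigma$ in probability and $\mathbb E\boldsymbol\Sigma_N\to\boldsymbol\Sigma$, where
$$\Sigma_{jj}=\sigma_{y_j}^2,\qquad\Sigma_{12}=\sigma_\Phi^2\sigma_{\mathsf C}^2\lim\frac{K_{\mathsf C}}M=\rho\,\sigma_{y_1}\sigma_{y_2}.$$
The last equality uses $\lim K_{\mathsf C}/M=\omega_{\mathsf C,j}/\mu_j$ for both $j$. This proves i).

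At this point [1] applies the known Gaussian formulas to the limit. Steps 2 and 3 prove directly that the RD functions converge.

*Step 2: the information RD function.* Let $\mathbf z=\mathbf y_1-\beta\mathbf y_2$, where $\beta=\Sigma_{12}/\Sigma_{22}$ with SI and $\beta=0$ without. Step 1 has two consequences.

- The mean square $\tau_N=\mathbb E\|\mathbf z\|^2/M$ tends to $\tau$.
- Given $(\mathbf s,\boldsymbol\Theta)$, the entries of $\mathbf y_1$ are independent Gaussians whose common variance $T_N=T_N(\boldsymbol\Theta)$ tends to $\tau$ in probability.

For the upper bound, send $\mathbf w=\mathbf y_1+\mathbf n$, with $\mathbf n$ white Gaussian of variance $\tau_N/(2^{2R}-1)$. If $R=0$, send nothing. By (2), $I(\mathbf y_1;\mathbf w\mid\mathbf s)=h(\mathbf z+\mathbf n\mid\mathbf s)-h(\mathbf n)\le MR$. Estimating $\mathbf z$ by $(1-2^{-2R})(\mathbf z+\mathbf n)$ gives distortion $\tau_N2^{-2R}$.

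For the lower bound, take any admissible channel, and let $MR(\boldsymbol\Theta)$ be its conditional mutual information given the value of $\boldsymbol\Theta$. The channel sees only $\mathbf y_1$, so the chain rule gives $\mathbb ER(\boldsymbol\Theta)\le R$. By (2) and Jensen's inequality, the distortion is at least
$$\mathbb E\big[T_N2^{-2R(\boldsymbol\Theta)}\big]\ge\tau2^{-2R}-\mathbb E(\tau-T_N)_+\longrightarrow\tau2^{-2R}.$$

*Step 3: the scalar quantizer.* Its rate satisfies
$$\mathbb E\Big[\frac12\log\frac{2\pi eT_N}{\Delta^2}\Big]_+\le\frac{H(q(\mathbf y_1)\mid\mathbf s)}M\le\frac12\log\frac{2\pi e(\sqrt{\tau_N}+\Delta)^2}{\Delta^2}.$$
For the left inequality, condition on $\boldsymbol\Theta$ as well. The entropy of $q(\mathbf y_1)$ is nonnegative. It is also at least the differential entropy of $\mathbf y_1$ minus $M\log\Delta$, because each cell has volume $\Delta^M$.

For the right inequality, let $\mathbf y'$ be a uniform random point of the cell containing $\mathbf y_1$. Then $H(q(\mathbf y_1)\mid\mathbf s)=h(\mathbf y'\mid\mathbf s)-M\log\Delta$. Each entry of $\mathbf y'-\mathbf y_1$ is at most $\Delta$ in absolute value, so (2) with the estimate $\beta\mathbf y_2$ gives the bound.

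Let $N\to\infty$, using Fatou's lemma on the left, and then let $\Delta\to0$. This proves iii). $\square$

## Appendix D: Proof of Theorem 6

*Parts i)–iii).* We have $\delta=\gamma_1\mu_1$, with $\kappa=1/\mu_1$ for IR and $\kappa=\omega_{\mathsf I,1}/\mu_1$ for JR. The constants of Theorem 3 are therefore
$$c_{\mathsf{IR}}=\frac{\gamma_1\mu_1}{(\mu_1-1)\sigma_\Phi^2},\qquad c_{\mathsf{JR}}=\frac{\omega_{\mathsf I,1}\gamma_1\mu_1}{(\mu_1-\omega_{\mathsf I,1})\sigma_\Phi^2}=2^{-2R^{\mathsf{JR}}}c_{\mathsf{IR}}.$$
Theorem 3 i) and Theorem 5 ii) give (9)–(12). Theorem 3 ii), whose hypothesis was checked in Step 1 above, and (8) give part ii).

By Theorem 5, the SI lowers the rate charged for a given error law by $R^*$, and the rate for a given step $\Delta$ by $R^*+o(1)$. An IR algorithm receives the same input with or without SI, so its distortion is unchanged. This completes iii).

*Part iv).* The receiver observes $\mathbf A\mathbf u$ in white noise of variance $\nu=\mathbb E\|\mathbf e\|^2/\sigma_\Phi^2$. Here $\nu/M\to D/\sigma_\Phi^2$, with $D=\tau2^{-2R}$.

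Case a) is the Gauss–Markov argument. An exact linear estimator has matrix $\mathbf A^\dagger+\mathbf L$ with $\mathbf L\mathbf A=\mathbf 0$. Given $\boldsymbol\Phi$, its mean squared error is $\nu(\|\mathbf A^\dagger\|_F^2+\|\mathbf L\|_F^2)$, which is least for $\mathbf L=\mathbf 0$.

In case b), $\mathbf u$ is Gaussian with diagonal covariance $\boldsymbol\Lambda\succeq\sigma_0^2\mathbf I$, where $\sigma_0^2=\min(\sigma_{\mathsf C}^2,\sigma_{\mathsf I,1}^2)$. The other columns of $\mathbf U$, and in JR also $\boldsymbol\theta_{\mathsf C}$ and $\mathbf x_2$, are independent of $(\mathbf A,\mathbf u,\mathbf e)$. The least mean squared error of any receiver is thus $\mathbb E\operatorname{tr}\mathbf P^{-1}$, where $\mathbf P=\mathbf A^{\mathsf T}\mathbf A/\nu+\boldsymbol\Lambda^{-1}$ is the posterior precision matrix.

Take $\mathbf g=(1,-\mathbf B^\dagger\mathbf a)\in\mathbb R^k$. The Cauchy–Schwarz inequality gives $(\mathbf P^{-1})_{11}\ge1/(\mathbf g^{\mathsf T}\mathbf P\mathbf g)$. The vector $\mathbf A\mathbf g$ is the part of $\mathbf a$ orthogonal to the columns of $\mathbf B$, so $\mathbb E\|\mathbf A\mathbf g\|^2=M-k+1$. By (7), $\mathbb E\|\mathbf g\|^2=(M-1)/(M-k)$. Jensen's inequality yields
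$$\mathbb E(\mathbf P^{-1})_{11}\ge\Big(\frac{M-k+1}\nu+\frac{M-1}{(M-k)\sigma_0^2}\Big)^{-1}.$$
The same bound holds for all $k$ diagonal entries. Summing and dividing by $N$, the lower limit of the distortion is at least
$$cD\Big(1+\frac D{(1-\kappa)^2\sigma_0^2\sigma_\Phi^2}\Big)^{-1}=cD\,\big(1-O(2^{-2R})\big).\qquad\square$$
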